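# The Frequency Budget of Denoising Score Matching with Generalised Smooth Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Score Matching (DSM) leaves the noise distribution, the schedule, the weighting and the order of the score to the user. Zhang et al. (2025) derived the variance-optimal (Godambe) weighting for any smooth noise. This raises a question: *how much statistical efficiency can these choices buy?* We answer it for the estimation of fine structure, at frequencies spanning a ratio $e^L$, around any data density with finite Fisher information. Score matching is asymptotically fully efficient on this task. We prove that first-order DSM, with one draw per sample and the best additive noise, schedule and weighting, has worst-case efficiency $(C_*+o(1))/L$. The constant depends on neither the data nor the dimension, and $9/16\le C_*\le 1/\sqrt3$. Gaussian noise with the $\sigma^2$ heuristic attains $1/2$, so it can be improved by 12.5% but not by more than 15.5%. For isotropic noise in dimension $d$, the best relative gain is $(3-2\sqrt2+o(1))/d$, attained by a Student-$t$ law. At high order, logistic noise is asymptotically twice as efficient as Gaussian noise. For arbitrary smooth kernels at order $k$, the limiting efficiency is exactly $1-1/\binom{d+k}{k}$.

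## 1 INTRODUCTION

Score matching (SM) fits the gradient of a log-density and so avoids normalizing constants (Hyvärinen, 2005). Diffusion models use its denoising form (Vincent, 2011). The standard recipe adds Gaussian noise, spreads the scale $\sigma$ evenly on a logarithmic axis, and weights the loss by $\sigma^2$ (Song and Ermon, 2019).

Zhang et al. (2025) showed that the regression targets of DSM are heteroscedastic. They derived the Godambe weighting for any order and any smooth noise, and recovered $\sigma^2$ as an approximation to it. Their weighting is optimal among weightings of one fixed loss. This leaves open how close the result comes to maximum likelihood, and whether another noise would come much closer.

In this work, we bound what the whole framework can achieve. We perturb the data density by a wave of frequency $\omega$ and ask what fraction of the Fisher information about its amplitude DSM retains. For additive noise, the integral of this fraction over $\log|\omega|$ has a universal bound at high frequencies. We call this integral the *frequency budget*. A schedule can only move the budget between frequencies, and a change of noise enlarges it very little. Our contributions are:

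- **A lower bound for every additive noise and weighting.** On a band of logarithmic width $L$, first-order DSM has at least $(\sqrt3-o(1))L$ times the variance of maximum likelihood at some frequency. The standard recipe achieves $2L$ and a Student-$t_3$ noise achieves $16L/9$ (Theorems 3.2 and 3.4).
- **The best isotropic noise.** We find its gain over Gaussian noise to sharp first order in $1/d$ (Theorem 3.5).
- **The value of higher orders.** The best log-concave noise has budget $\log k+O(1)$ at order $k$, against $\frac12\log k+O(1)$ for Gaussian noise (Theorem 3.6).
- **An exact ceiling for all smooth kernels.** Non-additive noise can remove the factor $L$, but cannot reach full efficiency (Theorem 3.7).

## 2 PRELIMINARIES

**Notation:** A density $q$ on $\mathbb R^d$ has finite Fisher information if $\sqrt q\in H^1$. Its Fisher matrix $\mathcal I(q)=\mathbb E_q[\nabla\log q\,\nabla\log q^\top]$ is then positive definite. We write $e_\omega(x)=e^{i\omega\cdot x}$ and $\hat q(\omega)=\mathbb E_qe_\omega$. The data density $p$ is fixed, with $\beta^2=\operatorname{tr}\mathcal I(p)<\infty$. Integration by parts gives $|\hat p(\omega)|\le\beta/|\omega|$. The log-frequency measure $\lambda$ is defined by
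$$\int F\,d\lambda=\mathbb E_v\int_0^\infty F(sv)\,\frac{ds}{s},\qquad v\text{ uniform on the unit sphere}.$$

**Noising schemes:** A scheme draws an index $t$ from a schedule, independently of $x_0\sim p$, and then draws $x_t\in\mathbb R^d$ from a kernel $p(x_t|x_0)$. We write $y=(t,x_t)$, and $\mu_y$ for the law of $x_0$ given $y$. A scheme is *additive* if $x_t=x_0+z$, where $z\sim q_t$ is independent of $x_0$ and each $q_t$ has finite Fisher information. The $q_t$ need not be related to each other. Rescaling $x_t$ changes nothing below, so variance-preserving schemes are covered.

**Targets of arbitrary order:** The targets of Zhang et al. are
$$h_1=\nabla_{x_t}\log p(x_t|x_0),\qquad h_j=\nabla_{x_t}h_{j-1}+h_{j-1}\otimes(h_1-s_1),$$
where $s_j=\mathbb E[h_j|y]$ is the $j$th-order score. Put $D_\alpha=\partial_{x_t}^\alpha p(x_t|x_0)/p(x_t|x_0)$, assumed to lie in $L^2(\mu_y)$. The operation $D_\alpha\mapsto\partial_iD_\alpha+h_{1,i}D_\alpha$ raises $\alpha_i$ by one. By induction, the entry of $h_j$ with multi-index $\alpha$ is $D_\alpha$ plus a combination of lower-order $D$'s, with coefficients depending only on $y$.

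Hence the entries of $h_j-s_j$, $j\le k$, span the same space as the centred $D_\alpha$, $1\le|\alpha|\le k$. We call this space $\mathcal H_y\subset L^2(\mu_y)$, and write $\Pi_y$ for the orthogonal projection onto it. It is orthogonal to constants, and its dimension is at most
$$r=\binom{d+k}{k}-1 .$$

**Efficiency and Godambe weighting:** Consider the model $p_\theta\propto e^{\theta f}p$, with $f$ bounded and true value $\theta=0$. Weighted DSM of order at most $k$ sets the sample mean of a gradient $g_\theta$ to zero. This gradient is a combination of the residuals $h_j-s_j$ computed under $p_\theta$. We allow its coefficients to be arbitrary functions of $y$, so $g=g_0$ is any square-integrable function with $g(\cdot,y)\in\mathcal H_y$.

Differentiating $\mathbb E_\theta g_\theta=0$ shows that the sandwich variance is $\mathbb E[g^2]/\mathbb E[gf]^2$. Maximum likelihood has asymptotic variance $1/\mathbb V(f)$. We define the efficiency as the ratio of the two. By Cauchy–Schwarz,
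$$\operatorname{eff}(f):=\frac{\mathbb E[gf]^2}{\mathbb E[g^2]\,\mathbb V(f)}\le\frac{\mathbb E\|\Pi_yf\|^2}{\mathbb V(f)},\tag{1}$$
with equality for the optimal weighting $g=\Pi_yf$ (Godambe, 1991). For $k=1$ we have $\partial_\theta s_1=\operatorname{Cov}(h_1,f|y)$, and so
$$\Pi_yf=(\partial_\theta s_1)^\top\,\mathbb V(h_1|y)^{-1}(h_1-s_1).$$
This is the Godambe-weighted gradient of Zhang et al.

**Definition 2.1 (Band efficiency).** Let $\beta<K_0<K_1$ and $L=\log(K_1/K_0)$. The band efficiency $\mathcal E$ is the infimum of $\operatorname{eff}(f)$ over all $f(x)=\cos(\omega\cdot x+\varphi)$ with $K_0\le|\omega|\le K_1$. The *broadband limit* is $K_0\to\infty$ and $L\to\infty$, with $p,d,k$ fixed.

The scheme may depend on $p$ and on the band. The weighting may also depend on $f$. Put $G(\omega)=\mathbb E\|\Pi_ye_\omega\|^2$. The variances of the cosine and the sine add up to $1-|\hat p(\omega)|^2$, so (1) gives
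$$(1-\beta^2/K_0^2)\,\mathcal E\le G(\omega)\qquad\text{throughout the band.}\tag{2}$$

For comparison, SM has $g=\Delta f+\nabla f\cdot\nabla\log p$, which is within $\beta|\omega|$ of $-|\omega|^2f$ in $L^2(p)$. Its band efficiency therefore tends to $1$.

## 3 ANALYSIS

We first compute the budget of a single noise shape (Section 3.1), and then bound it over all additive schemes (Section 3.2). We next consider isotropic noise (Section 3.3), and finally higher orders and general kernels (Section 3.4). All proofs are in Appendix A.

### 3.1 The Budget of a Noise Shape

**Definition 3.1.** A *shape of order $k$* is a density $q$ whose weak derivatives satisfy $\partial^\alpha q=D_\alpha q$ with $D_\alpha\in L^2(q)$ for $1\le|\alpha|\le k$. Let $\Phi_k(q;\xi)$ be the squared norm of the projection of $e_\xi$ onto the span of these $D_\alpha$ in $L^2(q)$. The *budget* of $q$ is
$$C_k(q)=\int\Phi_k(q;\xi)\,d\lambda(\xi).$$

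The budget is unchanged by rescaling $q$. At first order, integration by parts gives
$$\Phi_1(q;\xi)=|\hat q(\xi)|^2\,\xi^\top\mathcal I(q)^{-1}\xi.\tag{3}$$

**Theorem 3.2.** *Let $q$ be a shape of order $k$. Consider the schemes $x_t=x_0+\sigma Oz$, where $z\sim q$, $t=(\sigma,O)$, $\sigma>0$ and $O$ is orthogonal. Let $\mathcal E_q$ be the supremum of $\mathcal E$ over schedules and weightings. In the broadband limit:*

1. *$\liminf L\mathcal E_q\ge C_k(q)$.*
2. *If $\mathbb E|z|^\eta<\infty$ for some $\eta\in(0,2]$, then $L\mathcal E_q\to C_k(q)$.*
3. *If $k=1$ and $q$ is an isotropic Gaussian or Student-$t$ density, this limit is attained by the weight $\sigma^2$ with a log-uniform schedule.*

**Remark.** For Gaussian noise, $C_1=\int_0^\infty se^{-s^2}ds=1/2$. The standard recipe thus has band efficiency $(1+o(1))/(2L)$, and Godambe weighting does not change the leading term. The proof is in Appendix A.2.

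### 3.2 First-order DSM with Arbitrary Additive Noise

Define, over densities on the real line with finite Fisher information,
$$C_*=\sup_q\ \frac1{\mathcal I(q)}\int_0^\infty s\,|\hat q(s)|^2\,ds .$$

**Lemma 3.3.** *We have $9/16\le C_*\le1/\sqrt3$. In every dimension, $\sup_qC_1(q)=C_*$.*

Theorem 3.2 fixes the shape before taking the limit. A noise designed for the band could have many modes or many scales at once, and its targets could be strongly heteroscedastic. Our main result shows that this does not help.

**Theorem 3.4.** *Let $k=1$. There is a constant $c_d$, depending only on $d$, such that every additive scheme satisfies*
$$\int_{|\omega|\ge K}G\,d\lambda\le C_*+c_d\sqrt{\beta/K}\qquad\text{for all }K\ge4\beta.\tag{4}$$
*In the broadband limit, the supremum of $\mathcal E$ over all additive schemes and weightings is $(C_*+o(1))/L$.*

**Remark.** The largest possible improvement on the standard recipe is the factor $2C_*\in[1.125,\,1.155]$. The proof applies Lemma 3.3 to each posterior $\mu_y$, whose score differs from $-h_1$ by the score of the data. It is in Appendix A.4.

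### 3.3 Isotropic Noise in High Dimension

Call a shape *isotropic* if $\mathcal I(q)$ is a multiple of the identity. This includes all radial noises and all noises with i.i.d. coordinates.

**Theorem 3.5.** *Every isotropic shape in dimension $d\ge4$ has $2C_1(q)\le d/(d-3)$. As $d\to\infty$,*
$$\sup_{q\text{ isotropic}}2C_1(q)=1+\frac{3-2\sqrt2+o(1)}{d}.$$
*The multivariate Student-$t$ density with $\nu$ degrees of freedom has*
$$2C_1(q)=1+\frac{\nu-d}{(\nu+1)(\nu+d)},\tag{5}$$
*and attains this expansion at $\nu=d+\sqrt{2d(d+1)}$.*

**Remark.** Student-$t$ noise beats Gaussian noise exactly when $\nu>d$. The gain of 12.5% is available in every dimension, but in high dimension it requires anisotropy. Our construction concentrates each draw near a random line. The proof is in Appendix A.5.

### 3.4 Arbitrary Order and Arbitrary Smooth Kernels

**Theorem 3.6.** *In every dimension, Gaussian noise has $C_k=\frac12\sum_{j=1}^k1/j$, while*
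$$\log k-21\le\sup_{q\text{ log-concave}}C_k(q)\le\log k+3 .$$
*The lower bound comes from logistic noise concentrated near a line.*

**Remark.** The near-optimality of Gaussian noise is therefore a low-order phenomenon. As $k\to\infty$, it loses a factor of two. The proof is in Appendix A.6.

**Theorem 3.7.** *In the broadband limit, the supremum of $\mathcal E$ over all schemes, additive or not, and all weightings of order at most $k$ tends to*
$$\frac r{r+1}=1-\binom{d+k}{k}^{-1}.$$

**Remark.** At first order the ceiling is $d/(d+1)$, so the factor $L$ in Theorem 3.4 is the cost of additivity. The kernels that approach the ceiling are infinitely differentiable in $x_t$. They are built from $p$ and serve to show that the bound is exact. The proof is in Appendix A.7.

## 4 EVALUATIONS

**Beyond Gaussian Noise:** Formula (3) gives closed forms for common shapes on the line. Table 1 includes three of the families used in the experiments of Zhang et al. Laplace and Cauchy noise tie exactly with Gaussian noise. Student-$t_3$ noise is within 2.7% of the upper bound.

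**Table 1:** First-order budgets in one dimension. Higher is better.

| Noise | $\hat q(s)$, $s>0$ | $\mathcal I(q)$ | $C_1(q)$ |
|---|---|---|---|
| Gaussian | $e^{-s^2/2}$ | $1$ | $1/2$ |
| Laplace | $(1+s^2)^{-1}$ | $1$ | $1/2$ |
| Cauchy | $e^{-s}$ | $1/2$ | $1/2$ |
| Logistic | $\pi s/\sinh\pi s$ | $1/3$ | $9\zeta(3)/(2\pi^2)\approx0.548$ |
| Student $t_3$ | $(1+s)e^{-s}$ | $2$ | $9/16=0.5625$ |
| Any | | | $\le1/\sqrt3\approx0.577$ |

**Several Draws per Sample:** Suppose the gradient is averaged over $m$ independent draws of $y$ for each $x_0$, and put $\bar g=\mathbb E[g|x_0]$. Its covariance with $f$ is unchanged, and its variance becomes $\mathbb E[g^2]/m+(1-1/m)\mathbb E[\bar g^2]$. Since $\mathbb E[\bar g^2]\ge\mathbb E[gf]^2/\mathbb V(f)$,
$$\frac1{\operatorname{eff}_m(f)}\ge1+\frac1m\Big(\frac1{\operatorname{eff}(f)}-1\Big).$$
By Theorem 3.4, additive first-order DSM needs at least $(\sqrt3-o(1))L/\varepsilon$ draws per sample to come within a factor $1+\varepsilon$ of maximum likelihood across the band.

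## 5 DISCUSSION AND LIMITATIONS

**Implications for Gaussian diffusion.** At frequencies far above $\beta$, neither curvature-based weights nor a new additive noise can improve much on the standard first-order recipe in the worst case. Larger gains must come from coarser structure, higher orders, non-additive kernels, or a different use of the noise draws.

**Scope.** Our criterion is the sandwich variance of a well-specified model, one frequency at a time. It does not address optimization or sample quality. Finite Fisher information excludes data supported on a lower-dimensional manifold. The dimension is fixed before the broadband limit is taken. Antithetic draws and control variates evaluated at $x_0$ lie outside the class we study.

**What is not determined.** We locate $C_*$ only to within 2.7%. For additive noise at orders $k\ge2$, our logarithmic bounds concern a fixed shape, and the supremum in Theorem 3.6 is over log-concave shapes.

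## 6 RELATED WORK

The closest work is Zhang et al. (2025), whose targets, weighting and variance criterion we adopt. Raju and Zhang (2026) study the irreducible variance term of the DSM loss. Non-Gaussian noise was proposed by Deasy et al. (2021) and Pandey et al. (2024).

Koehler et al. (2023) and Qin and Risteski (2024) relate the efficiency of score matching to functional inequalities. Chewi et al. (2025) prove that the Gaussian diffusion estimator is asymptotically efficient when the noise is integrated out. Miyatake (2026) analyses such an averaged loss over Fourier and Hermite families. For finitely many Gaussian draws, Wang (2026) computes the variance inflation of a Hermite statistic in a hidden-direction model, with the same dependence on $m$ as in Section 4. We know of no earlier efficiency bound for DSM that is uniform over noise distributions and weightings.

The optimal noise for noise-contrastive estimation was studied by Chehab et al. (2022). Our construction in Theorem 3.7 borrows the contrastive idea of hiding a sample among decoys, and its variance ratio $1+1/r$ is familiar from that setting (Gutmann and Hyvärinen, 2012).

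Lemma 3.3 combines an inequality of Sz.-Nagy (1941) with a classical Hilbert transform identity, also used for free Fisher information (Voiculescu, 1993). The variational problem in Theorem 3.5 is the product-state form of the many-particle Hardy inequality of Hoffmann-Ostenhof et al. (2008).

## 7 CONCLUSION

We asked how much efficiency the design choices of DSM can buy. For fine structure around any density with finite Fisher information, additive first-order DSM has a fixed budget to spread over log-frequency. Gaussian noise with the $\sigma^2$ weight already obtains at least $\sqrt3/2$ of the largest possible budget. Higher orders enlarge the budget logarithmically for log-concave noise, and general kernels are limited to efficiency $1-1/\binom{d+k}k$. The exact value of $C_*$ and the corresponding theory for data on manifolds remain open.

## References

- Chehab, O., Gramfort, A., Hyvärinen, A. (2022). The optimal noise in noise-contrastive learning is not what you think. arXiv:2203.01110.
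- Chewi, S., Kalavasis, A., Mehrotra, A., Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Deasy, J., Simidjievski, N., Liò, P. (2021). Heavy-tailed denoising score matching. arXiv:2112.09788.
- Godambe, V. P., ed. (1991). *Estimating Functions*. Oxford University Press.
- Gutmann, M., Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
- Hoffmann-Ostenhof, M., Hoffmann-Ostenhof, T., Laptev, A., Tidblom, J. (2008). Many-particle Hardy inequalities. *J. London Math. Soc.* 77.
- Huber, P. J. (1981). *Robust Statistics*. Wiley.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Koehler, F., Heckett, A., Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
- Lieb, E., Loss, M. (2001). *Analysis*, 2nd ed. AMS.
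- Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- Miyatake, B. (2026). Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205.
- Pandey, K., et al. (2024). Heavy-tailed diffusion models. arXiv preprint.
- Qin, Y., Risteski, A. (2024). Fit like you sample. arXiv:2306.09332.
- Raju, A., Zhang, K. (2026). The loss floor of denoising score matching. arXiv:2608.23916.
- Song, Y., Ermon, S. (2019). Generative modeling by estimating gradients of the data distribution. *NeurIPS*.
- Sz.-Nagy, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10.
- Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation* 23.
- Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* 155.
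- Wang, R. (2026). Denoising is Stein. arXiv:2611.04043.
- Zhang, J., Newbury, R., Zhang, X., Tran, T., Kulić, D., Burke, M. (2025). Heteroscedasticity of denoising score matching with generalised smooth noise. arXiv:2508.01597.

## A Proofs for Theorems and Lemmas

### A.1 Auxiliary Lemmas

**Lemma A.1 (Reduction to the line).**

*(a) Let $q$ be a shape of order $k$, let $|v|=1$, and let $q_v$ be the density of $v\cdot z$. Then $\Phi_k(q;sv)\le\Phi_k(q_v;s)$. Hence $C_k(q)\le\mathbb E_vC_k(q_v)$.*

*(b) If $q$ is a shape on the line and $q^\delta=q\otimes\mathcal N(0,\delta^2I_{d-1})$, then $\liminf_{\delta\to0}C_k(q^\delta)\ge C_k(q)$.*

*Proof.* (a) Testing against smooth functions of $v\cdot z$ gives $\mathbb E[D_\alpha|v\cdot z]=v^\alpha q_v^{(|\alpha|)}/q_v$. Conditional expectation therefore maps the span of the $D_\alpha$ into the corresponding span for $q_v$. It preserves inner products with $e_{sv}$ and does not increase norms. This proves (a).

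(b) Using only derivatives in the first coordinate gives $\Phi_k(q^\delta;\xi)\ge\Phi_k(q;\xi_1)e^{-\delta^2|\xi|^2}$. By scale invariance of $ds/s$, we have $\int\Phi_k(q;\xi_1)\,d\lambda=C_k(q)$. Apply monotone convergence. ∎

**Lemma A.2 (High frequencies).** *Let $\mu$ be a density with finite Fisher information, and let $\kappa^2$ be the smallest eigenvalue of $\mathcal I(\mu)$. For $\phi\in L^2(\mu)$ and $K>0$,*
$$\int_{|\omega|\ge K}|\mathbb E_\mu[\phi e_\omega]|^2\,d\lambda\le c_d\,\frac\kappa K\,\|\phi\|^2 .$$

*Proof.* The measure $\lambda$ has density proportional to $|\omega|^{-d}$. On $|\omega|\ge K$ it is at most a constant times $\int_K^\infty\mathcal N(0,T^2I)\,dT/T$, as the range $|\omega|\le T\le2|\omega|$ shows. For $\omega\sim\mathcal N(0,T^2I)$,
$$\mathbb E_\omega|\mathbb E_\mu[\phi e_\omega]|^2=\iint\phi(x)\overline{\phi(x')}e^{-T^2|x-x'|^2/2}\,d\mu\,d\mu\le\|\phi\|^2\sup_x\int e^{-T^2|x-x'|^2/2}\,d\mu(x').$$
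Let $v$ be a unit eigenvector for $\kappa^2$. The marginal density of $\mu$ along $v$ is bounded by $\int|\partial_v\mu|\le\kappa$. The supremum is therefore at most $\sqrt{2\pi}\,\kappa/T$. Integrate against $dT/T$. ∎

**The posterior score.** For an additive scheme, $\mu_y(x)\propto p(x)q_t(x_t-x)$. By the product rule and Fubini's theorem, $\mu_y$ has finite Fisher information almost surely. With $u=\nabla\log p$, its score is $\rho=u-h_1$. Scores have mean zero, so
$$h_1-s_1=\tilde u-\rho,\qquad\tilde u=u-\mathbb E[u|y].\tag{6}$$
Independence of $x_0$ and $z$ also gives
$$\mathbb E[\operatorname{tr}\mathcal I(\mu_y)\mid t]=\beta^2+\operatorname{tr}\mathcal I(q_t).\tag{7}$$

### A.2 Proof of Theorem 3.2

Expectations in this proof are conditional on $t=(\sigma,O)$, and $G_t(\omega)=\mathbb E\|\Pi_ye_\omega\|^2$. Constants $c$ may depend on $q,d,k,\beta$. Put $\xi=\sigma O^\top\omega$, so that $e_\omega(x_0)=e_\omega(x_t)e_{-\xi}(z)$.

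Let $D$ be the vector of the $D_\alpha(z)$. Its conditionally centred entries span $\mathcal H_y$, and $\mathbb E_qD=0$. The matrix $\Gamma=\mathbb E_qDD^\top$ is invertible. Indeed, $P(\partial)q=0$ forces the polynomial $P(-i\xi)$ to vanish near the origin, where $\hat q\ne0$.

**One small noise level.** For $F\in L^1(q)$ with mean zero,
$$\mathbb E\big|\mathbb E[F(z)|y]\big|=\int\Big|\int F(z)q(z)\big(p(w-\sigma Oz)-p(w)\big)dz\Big|\,dw\le\mathbb E_q\big[|F|\min(2,\sigma\beta|z|)\big].$$
This tends to zero with $\sigma$, uniformly over $O$ and over any family of $F$ with a common integrable envelope. Put $b(\xi)=\mathbb E_q[De_{-\xi}]$. For $f=\cos(\omega\cdot x+\varphi)$ we obtain
$$\mathbb V(D|y)\to\Gamma,\qquad\operatorname{Cov}(D,f|y)-\operatorname{Re}\big(e^{i(\omega\cdot x_t+\varphi)}b(\xi)\big)\to0\tag{8}$$
in probability, uniformly in $O,\omega,\varphi$.

Now $\|\Pi_yf\|^2\le1$ is the quadratic form of $\mathbb V(D|y)^{-1}$ at this covariance, and $b^*\Gamma^{-1}b=\Phi_k(q;\xi)$. On expanding the real part, the oscillating term has expectation at most $|\hat p(2\omega)|$ in absolute value. Hence, uniformly as $\sigma\to0$ and $|\omega|\to\infty$,
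$$\mathbb E\|\Pi_yf\|^2=\tfrac12\Phi_k(q;\xi)+o(1),\qquad G_t(\omega)=\Phi_k(q;\xi)+o(1),\qquad\mathbb V(f)=\tfrac12+o(1).\tag{9}$$

**Part 1.** Fix $M>1$. Take $O$ Haar distributed and $\sigma$ log-uniform on $[1/(MK_1),\,M/K_0]$, an interval of logarithmic length $L+2\log M$. For every $\omega$ in the band, this schedule covers $1/M\le|\xi|\le M$. By (1) and (9), the optimal weighting gives
$$\liminf L\mathcal E\ge\int_{1/M\le|\xi|\le M}\Phi_k(q;\xi)\,d\lambda .$$
Let $M\to\infty$.

**Part 2.** By (2), it suffices to show that $\int_{|\omega|\ge K_0}G_t\,d\lambda\le C_k(q)+o(1)$ uniformly in $t$. Apply Lemma A.2 to an orthonormal basis of $\mathcal H_y$ and use (7). This gives
$$\int_{|\omega|\ge K}G_t\,d\lambda\le c\,(1+1/\sigma)/K.\tag{10}$$
If $\sigma\ge K_0^{-1/2}$, the choice $K=K_0$ shows that the integral is $o(1)$. Otherwise, split it into three ranges.

- The range $|\xi|>M$ contributes $O(1/M)$, by (10).
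- The range $|\xi|<1/M$ contributes $O(M^{-\eta})$. Indeed, $\Pi_y$ annihilates constants, so $G_t(\omega)\le\mathbb E|e_\xi(z)-1|^2\le4|\xi|^\eta\,\mathbb E|z|^\eta$.
- The remaining range contributes at most $C_k(q)+o(1)$, by (9).

Let $M\to\infty$.

**Part 3.** Here we take $O=I$, and $\Gamma=\iota I$ for a scalar $\iota$. The score $D=\nabla\log q$ has all moments and a bounded gradient. Put $J=\operatorname{Cov}(D,f|y)$. The weight $\sigma^2$ gives $g=J^\top(D-\mathbb E[D|y])$. By (8) and uniform integrability, as in (9),
$$\mathbb E[gf]=\mathbb E|J|^2=\tfrac\iota2\Phi_1(q;\xi)+o(1),\qquad\mathbb E[g^2]=\mathbb E[J^\top\mathbb V(D|y)J]=\tfrac{\iota^2}2\Phi_1(q;\xi)+o(1).$$

It remains to control $|\xi|\notin[1/M,M]$. For $\sigma\le1$,
$$\mathbb E|J|\le c\min(|\xi|^{\eta/2},|\xi|^{-1}).$$
The first bound follows from Cauchy–Schwarz and the estimate of $\mathbb E|e_\xi(z)-1|^2$ above. For the second, put $F=D-\mathbb E[D|y]$ and integrate by parts under the posterior of $z$, whose score is $D-\sigma u$:
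$$|\xi|\,|J|\le|\xi|\,\big|\mathbb E[Fe_{-\xi}|y]\big|\le\mathbb E\big[|\nabla D|+|F|\,|D-\sigma u|\ \big|\ y\big].$$
The right side has bounded expectation.

All moments of $J$ and $\mathbb V(D|y)$ are bounded. By Cauchy–Schwarz, both $\mathbb E[gf]$ and $\mathbb E[g^2]$ are then at most $c(\mathbb E|J|)^{1/2}$. Their integrals against $d\sigma/\sigma$ outside $1/M\le|\xi|\le M$ are thus $O(M^{-\eta/4})$.

Use the scales of Part 1, with $M\to\infty$ sufficiently slowly. Uniformly over the band,
$$L\operatorname{eff}(f)\to\frac{(\iota C_1(q)/2)^2}{(\iota^2C_1(q)/2)\cdot\frac12}=C_1(q).\qquad∎$$

### A.3 Proof of Lemma 3.3

The Student-$t_3$ density $q\propto(1+z^2)^{-2}$ has $\mathcal I(q)=2$ and $\int_0^\infty s(1+s)^2e^{-2s}ds=9/8$. So $C_*\ge9/16$.

For the upper bound, we may first convolve $q$ with a narrow Gaussian. This does not increase $\mathcal I(q)$, and the integral is recovered by monotone convergence. Then $q$ is smooth and positive, it vanishes at infinity, and $\hat q$ decays rapidly.

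Let $H$ be the Hilbert transform. By Plancherel's theorem and Cauchy–Schwarz,
$$\frac1\pi\int_0^\infty s|\hat q(s)|^2ds=\Big|\int q'\,Hq\Big|\le\mathcal I(q)^{1/2}\Big(\int q\,(Hq)^2\Big)^{1/2}.$$
The Fourier transform of $q+iHq$ is bounded, integrable and supported on a half-line. Its triple self-convolution vanishes at the origin, so $\int(q+iHq)^3=0$. Taking real parts gives
$$\int q\,(Hq)^2=\frac13\int q^3 .$$

Let $F$ be the distribution function of $q$, and put $w=q\circ F^{-1}$ on $(0,1)$. Then $w$ vanishes at both ends, and Wirtinger's inequality gives
$$\int q^3=\int_0^1w^2\le\frac1{\pi^2}\int_0^1(w')^2=\frac{\mathcal I(q)}{\pi^2}.$$
The three displays yield $\int_0^\infty s|\hat q|^2ds\le\mathcal I(q)/\sqrt3$. The statement in dimension $d$ follows from Lemma A.1. ∎

### A.4 Proof of Theorem 3.4

Fix $y$ and $\varepsilon\in(0,\frac12]$. Let $\kappa^2$ be the smallest eigenvalue of $\mathcal I(\mu_y)$, and put
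$$\beta_y^2=\mathbb E[|\tilde u|^2\mid y],\qquad B_y=\int_{|\omega|\ge K}\|\Pi_ye_\omega\|^2\,d\lambda .$$
Constants $c$ depend only on $d$.

**Case 1: $\varepsilon\kappa\le\beta_y$.** Apply Lemma A.2 to an orthonormal basis of $\mathcal H_y$, which has at most $d$ elements. This gives $B_y\le c\kappa/K\le c\beta_y/(\varepsilon K)$.

**Case 2: $\varepsilon\kappa>\beta_y$.** By (6), the complexified space $\mathcal H_y$ consists of the functions $v\cdot(\rho-\tilde u)$ with $v\in\mathbb C^d$. In $L^2(\mu_y)$,
$$\|v\cdot\rho\|\ge\kappa|v|,\qquad\|v\cdot\tilde u\|\le\beta_y|v|\le\varepsilon\|v\cdot\rho\|.$$
So $\|v\cdot(\rho-\tilde u)\|\ge(1-\varepsilon)\|v\cdot\rho\|$. Since $\rho$ is the score of $\mu_y$, we also have
$$\big|\mathbb E[v\cdot(\rho-\tilde u)\,e_\omega\mid y]\big|\le\|v\cdot\rho\|\Big(\Phi_1(\mu_y;\omega)^{1/2}+\kappa^{-1}\big|\mathbb E[\tilde ue_\omega|y]\big|\Big).$$
Taking the supremum over $v$ gives
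$$\|\Pi_ye_\omega\|\le\frac1{1-\varepsilon}\Big(\Phi_1(\mu_y;\omega)^{1/2}+\kappa^{-1}\big|\mathbb E[\tilde ue_\omega|y]\big|\Big).$$

Take $L^2(\lambda)$ norms over $|\omega|\ge K$. The first term has squared norm at most $C_*$, by Lemma 3.3. The second has squared norm at most $c\beta_y^2/(\kappa K)\le c\varepsilon\beta_y/K$, by Lemma A.2. Hence
$$B_y\le(1-\varepsilon)^{-2}\Big(\sqrt{C_*}+\sqrt{c\varepsilon\beta_y/K}\Big)^2\le C_*+c(\varepsilon+\beta_y/K).$$

**Conclusion.** In both cases, $B_y\le C_*+c\varepsilon+c\beta_y/(\varepsilon K)$. Take expectations, use $\mathbb E\beta_y\le\beta$, and choose $\varepsilon=\sqrt{\beta/K}$. This proves (4).

The band has $\lambda$-measure $L$. So (2) and (4) give $L\mathcal E\le C_*+o(1)$, uniformly over schemes and weightings. The reverse inequality for the supremum follows from Theorem 3.2(1) and Lemma 3.3. ∎

### A.5 Proof of Theorem 3.5

**Student-$t$ noise.** Let $q\propto(1+|z|^2)^{-(\nu+d)/2}$. Then $\hat q(\xi)=\mathbb Ee^{-|\xi|^2/(2A)}$ with $A\sim\chi^2_\nu$. Let $A'$ be an independent copy. The ratio $A/(A+A')$ is $\mathrm{Beta}(\nu/2,\nu/2)$ and independent of $A+A'$, so
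$$\int|\xi|^2|\hat q|^2\,d\lambda=\mathbb E\frac{AA'}{A+A'}=\frac{\nu^2}{2(\nu+1)}.$$
Also $B=(1+|z|^2)^{-1}$ is $\mathrm{Beta}(\nu/2,d/2)$, so
$$\frac{\operatorname{tr}\mathcal I(q)}d=\frac{(\nu+d)^2}{d}\,\mathbb E[B(1-B)]=\frac{\nu(\nu+d)}{\nu+d+2}.$$
Dividing gives (5). At the stated $\nu$, its value is $1+(\sqrt{2d}+\sqrt{d+1})^{-2}$, which has the claimed expansion.

**Reduction to the radius.** Let $d\ge4$, and let $z'$ be an independent copy of $z$. The measure $|\xi|^2d\lambda$ is proportional to $\int_0^\infty\mathcal N(0,\tau I)\,d\tau$. Therefore $\int|\xi|^2|\hat q|^2d\lambda$ is proportional to $\mathbb E|z-z'|^{-2}$. The Gaussian case shows that the factor is $d-2$. For isotropic $q$, this gives
$$2C_1(q)=\frac{2d(d-2)\,\mathbb E|z-z'|^{-2}}{\operatorname{tr}\mathcal I(q)}.\tag{11}$$

Replace $q$ by its symmetric decreasing rearrangement. The numerator does not decrease, by Riesz's inequality. The denominator $4\|\nabla\sqrt q\|_2^2$ does not increase, by the Pólya–Szegő inequality (Lieb and Loss, 2001, Theorem 3.7 and Lemma 7.17). We may thus assume that $q$ is radial.

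Put $R=|z|$ and $R'=|z'|$, and let $\gamma$ be the cosine of the angle between $z$ and $z'$. Then $|z-z'|^2=(R^2+R'^2)(1-a\gamma)$, where $a\in[0,1]$ is independent of $\gamma$. By symmetry of $\gamma$,
$$\mathbb E_\gamma\frac1{1-a\gamma}=\mathbb E_\gamma\frac1{1-a^2\gamma^2}\le\mathbb E\frac1{1-\gamma^2}=\frac{d-2}{d-3}.$$

Write $\sqrt{q(z)}=|z|^{-(d-2)/2}w(\log|z|)$. This substitution, standard in the proof of Hardy's inequality, gives
$$\operatorname{tr}\mathcal I(q)=|\mathbb S^{d-1}|\int\big((d-2)^2w^2+4(w')^2\big)=\mathbb E[R^{-2}]\,\big((d-2)^2+\mathcal J\big).$$
Here $\mathcal J$ is the Fisher information of the density proportional to $w^2$. That density is the law of $\log R$ tilted by $R^{-2}$.

Let $T,T'$ be independent, each with the law of $\log R$ tilted by $R^{-1}$. Then
$$\mathbb E\frac1{R^2+R'^2}=\tfrac12\,\mathbb E[R^{-1}]^2\;\mathbb E\operatorname{sech}(T-T'),\qquad\mathbb E[R^{-2}]=\mathbb E[R^{-1}]^2\;\mathbb E\cosh(T-T').$$
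Substituting in (11) yields
$$2C_1(q)\le\frac d{d-3}\cdot\frac{\mathbb E\operatorname{sech}(T-T')}{\mathbb E\cosh(T-T')}\cdot\frac1{1+\mathcal J/(d-2)^2}\le\frac d{d-3}.\tag{12}$$

**The limit.** Take any sequence of radial shapes with $d\to\infty$ and $2C_1(q)\ge1$. Rescale them so that $\mathbb ET=0$. By (12),
$$\mathbb V(T)\le\mathbb E\cosh(T-T')-1\le\frac3{d-3}.$$
Along a subsequence, $\sqrt d\,T$ therefore converges in law to a variable $S$ with finite variance $\tau$. Fatou's lemma gives
$$\liminf d\,\big(1-\mathbb E\operatorname{sech}(T-T')\big)\ge\tau,\qquad\liminf d\,\big(\mathbb E\cosh(T-T')-1\big)\ge\tau.$$

By Jensen's inequality, $1\le\mathbb Ee^{-T}\le\mathbb Ee^{T}\,\mathbb Ee^{-T}=\mathbb E\cosh(T-T')\to1$. Since $T\to0$ in probability, $e^{-T}\to1$ in $L^1$. So the law of $\sqrt d\,T$ tilted by $e^{-T}$ also converges to that of $S$. This tilted law has Fisher information $\mathcal J/d$.

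Fisher information is lower semicontinuous under weak convergence (Huber, 1981, Chapter 4), and is at least the inverse variance. Hence $\liminf\mathcal J/d\ge1/\tau$, read as $\infty$ if $\tau=0$. Taking logarithms in (12) gives
$$\limsup d\log\big(2C_1(q)\big)\le3-2\tau-1/\tau\le3-2\sqrt2.\qquad∎$$

### A.6 Proof of Theorem 3.6

**Gaussian noise.** The $D_\alpha$ are Hermite polynomials. Their generating function gives $\Phi_k=\sum_{j=1}^ke^{-|\xi|^2}|\xi|^{2j}/j!$. The $j$th term integrates to $1/(2j)$.

**Upper bound.** Marginals of log-concave densities are log-concave. By Lemma A.1(a), it suffices to treat a log-concave density on the line with variance one. Such a density is bounded by $1$ (Lovász and Vempala, 2007, Lemma 5.5).

We have $\Phi_k(q;s)\le1-|\hat q(s)|^2\le\min(1,s^2)$. Let $\phi_1,\dots,\phi_k$ be a real orthonormal basis of the span of the $D_\alpha$. By Plancherel's theorem,
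$$\int_0^\infty\Phi_k(q;s)\,ds=\pi\sum_j\int\phi_j^2q^2\le\pi k .$$
Splitting the budget at $s=1$ and $s=\pi k$ gives $C_k(q)\le\frac12+\log(\pi k)+1<\log k+3$.

**Lower bound.** Let $q$ be logistic. Then $w=(1+e^{-z})^{-1}$ is uniform on $[0,1]$, and $q=w(1-w)$. We have $q^{(j)}/q=P_j(w)$, where $P_0=1$ and $P_{j+1}=(w(1-w)P_j)'$. So $P_1,\dots,P_k$ span the centred polynomials of degree at most $k$.

The Legendre polynomials on $[0,1]$ are eigenfunctions of $-\partial_w\,w(1-w)\,\partial_w$ with eigenvalues $j(j+1)$. The squared distance of a Lipschitz function $\phi(w)$ from the polynomials of degree at most $k$ is therefore at most
$$\frac1{k^2}\int_0^1w(1-w)|\partial_w\phi|^2\,dw=\frac1{k^2}\int|\partial_z\phi|^2\,dz .$$

Let $\phi$ be $e^{isz}$ with $z$ clipped to $[-M,M]$, where $M=k/s$. The last bound equals $2s/k$. Also $\|\phi-e_s\|^2\le8e^{-M}\le8s/k$. So the squared distance of $e_s$ from these polynomials is at most $20s/k$, and
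$$\Phi_k(q;s)\ge1-|\hat q(s)|^2-\frac{20s}k\ge1-\frac1{3s^2}-\frac{20s}k .$$
Integrating over $1\le s\le k$ gives $C_k(q)>\log k-21$. Lemma A.1(b) transfers this to dimension $d$, and $q^\delta$ is log-concave. ∎

### A.7 Proof of Theorem 3.7

**Upper bound.** Let $\omega\sim\mathcal N(0,K_0K_1I)$. It lies in the band with probability tending to one. By (2), it suffices to show, for each $y$, that
$$\tau:=\mathbb E_\omega\|\Pi_ye_\omega\|^2\le\frac r{r+1}.$$

Let $A$ be the operator on $L^2(\mu_y)$ with kernel $e^{-K_0K_1|x-x'|^2/2}$. It is positive semidefinite with trace one. For an orthonormal basis $(\phi_j)$ of $\mathcal H_y$, we have $\tau=\sum_j\langle\phi_j,A\phi_j\rangle$. Put $a=\langle1,A1\rangle$. The kernel takes values in $[0,1]$, so $\|A\|_{\mathrm{HS}}^2\le a$. Since $1,\phi_1,\phi_2,\dots$ are orthonormal,
$$\tau+a\le1,\qquad\frac{\tau^2}r+a^2\le\|A\|_{\mathrm{HS}}^2\le a .$$
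If $a\ge1/(r+1)$, the first inequality gives the claim. Otherwise, the second gives $\tau^2\le ra(1-a)\le r^2/(r+1)^2$.

**Construction.** Fix the band and $\varepsilon>0$. Partition $\mathbb R^d$ into $N$ cells of equal $p$-mass, with $N$ a multiple of $r+1$. Choose them so that the cellwise average $\bar f$ satisfies $\|f-\bar f\|_{L^2(p)}\le\varepsilon$ for every $f$ in the band. This is possible because these $f$ are bounded and uniformly Lipschitz. One covers most of the mass by finitely many small cubes, cuts each cube into pieces of mass $1/N$, and pools what is left into the remaining cells.

Let $\Lambda=\{v\in\mathbb N_0^d:\sum_iv_i\le k\}$, which has $r+1$ elements. The index $t$ is a uniformly random arrangement of the cells into groups of size $r+1$, with each group labelled by $\Lambda$. Let $\chi$ be the standard smooth bump on the unit ball. Choose centres $c_i$ so that its translates have disjoint supports. If $x_0$ lies in the cell with group $i$ and label $v$, set
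$$p(x_t|x_0)\propto\chi(x_t-c_i)\,e^{\varepsilon v\cdot(x_t-c_i)} .$$

Then $y$ reveals the group. The posterior probabilities of its cells are $(1+O(\varepsilon))/(r+1)$, and within each cell the posterior is proportional to $p$.

Each $D_\alpha$ equals $\varepsilon^{|\alpha|}v^\alpha$ plus a polynomial in $v$ of lower degree. Polynomials of degree at most $k$ span all functions on $\Lambda$, because the matrix $\big(\prod_i\binom{v_i}{\alpha_i}\big)_{v,\alpha\in\Lambda}$ is triangular with unit diagonal. So $\mathcal H_y$ consists of all centred functions of the cell, and $\Pi_yf=\bar f-\mathbb E[\bar f|y]$.

A group is a sample of $r+1$ cells without replacement. Hence
$$\mathbb E\|\Pi_yf\|^2=\mathbb E\,\mathbb V(\bar f|y)\ge(1-O(\varepsilon))\,\frac r{r+1}\,\frac N{N-1}\,\mathbb V(\bar f).$$
Finally, $\mathbb V(\bar f)\ge\mathbb V(f)-\varepsilon^2$, and $\mathbb V(f)$ is bounded below on the band for large $K_0$. Letting $\varepsilon\to0$ shows that the supremum of $\mathcal E$ is at least $r/(r+1)$. ∎
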